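# On Integral Reznick and Putinar's Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a positive polynomial with integer coefficients has a sum of squares (SOS) certificate in which every coefficient is an integer.

We prove that a positive definite form has such a Reznick's representation if and only if it is a square modulo 2. In fixed dimension, the degree is at most a constant multiple of the degree of a real certificate with a margin, plus a logarithmic term.

For Putinar's representations, the answer depends on the size of the semi-algebraic set. When its coordinate projections have logarithmic capacity less than one, all obstructions other than parity sit at finitely many algebraic integer points. A single integer, depending only on the constraints, then serves as a denominator for all positive integer polynomials. The threshold is sharp: on a ball centered at the origin, such an integer exists if and only if the radius is less than 2.

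## 1. Introduction

Let $X=(X_1,\dots,X_n)$ and $G:=X_1^2+\dots+X_n^2$. We study certificates of positivity for $f\in\mathbb Z[X]$, over $\mathbb R^n$ or over a compact set $S$ given by inequalities $g_1\ge0,\dots,g_m\ge0$ with $g_j\in\mathbb Z[X]$.

Two kinds of certificates are classical. If $f$ is a positive definite form, then $fG^D$ is a sum of squares of real polynomials for large $D$ (Reznick, 1995). If $f>0$ on $S$ and the constraints are archimedean, then $f=\sigma_0+\sum_j\sigma_jg_j$ with sums of squares $\sigma_j$ (Putinar, 1993). For the degrees involved, see Fang and Fawzi (2021) and the optimal rates announced by Blomenhofer et al. (2026).

Exact versions of these results have been developed over $\mathbb Q$. Peyrl and Parrilo (2008) round and project a Gram matrix, and Powers (2011) proves the existence of rational certificates on compact sets. Magron and Safey El Din (2021) compute rational Reznick and Putinar's representations of integer polynomials. They perturb the input, round a decomposition, and absorb the error into the perturbation. Davis and Papp (2024) bound the size of dual vectors from which rational decompositions can be recovered. In these constructions, the denominators grow as the input approaches the boundary of the relevant cone.

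However, the absorption step of Magron and Safey El Din divides by nothing other than 2. This suggests two questions. Which integer polynomials have representations with *no denominators at all*? When denominators are needed, must they depend on $f$?

Earlier work covers special cases. Pólya's theorem gives integral Reznick's representations for forms in $X_1^2,\dots,X_n^2$. Representation theorems over general rings, which go back to Krivine (1964), represent an unspecified integer multiple of $f$. Obstructions are also known. Mordell (1937) found a positive definite integer matrix whose quadratic form is not a sum of squares of integer linear forms. Siegel (1945) showed that $\mathbb Q$ and $\mathbb Q(\sqrt5)$ are the only totally real fields whose totally positive integers are all sums of integral squares. Finally, approximation by integer polynomials is governed by capacity and by a finite set of algebraic integers (Fekete, 1923; Hewitt and Zuckerman, 1959). We know of no earlier treatment of the two questions above.

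*Main contributions.* In Section 3, we give a procedure, called `rotate`, which turns a real SOS decomposition into one made of integer power series. Their radius of convergence is bounded below in terms of $n$ alone.

In Section 4, we deduce that a positive definite form $f$ of degree $d$ has an integral Reznick's representation exactly when it is a square modulo 2 (Theorem 9). One can take $D=\mathcal O(n^9d^2\log n/\varepsilon(f))$, where $\varepsilon(f)$ is the ratio of the minimum to the maximum of $f$ on the sphere. This bound does not involve the bit size of $f$.

In Section 5, we treat sets whose coordinate projections have capacity less than one. This includes the subsets of $[-1,1]^n$ considered by Magron and Safey El Din. We prove a local-global principle for integral Putinar's representations (Theorem 14) and show that parity is the only obstruction on the unit ball (Corollary 16). We then prove that one denominator serves for all $f$ (Theorem 18), and that this fails as soon as $S$ contains a suitable segment (Theorem 19).

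## 2. Preliminaries

Let $\Sigma[X]$ and $\Sigma_{\mathbb Z}[X]$ be the sets of sums of squares of real and of integer polynomials. Both are closed under sums and products. We call $f=\sum_\gamma f_\gamma X^\gamma\in\mathbb Z[X]$ *admissible* if it is a square modulo 2. Equivalently, $f_\gamma$ is even whenever $\gamma\notin(2\mathbb N)^n$. Admissible polynomials form a ring containing $\Sigma_{\mathbb Z}[X]$.

For $|\alpha|=k$, we write $\binom k\alpha$ for the multinomial coefficient. The standard basis of $\mathbb R^n$ is $\mathbf e_1,\dots,\mathbf e_n$. For a polynomial or power series $\mathbf q=\sum_\alpha\mathbf q_\alpha X^\alpha$ with scalar, vector or matrix coefficients, we set
$$\|\mathbf q\|_\rho:=\sum_\alpha|\mathbf q_\alpha|\,\rho^{|\alpha|},$$
where $|\mathbf q_\alpha|$ is the Euclidean or operator norm. These norms are submultiplicative, also for the dot product.

For a positive definite form $f$, let $f_{\min}$ and $f_{\max}$ be its extreme values on the unit sphere $\mathbb S^{n-1}$, and let $\varepsilon(f):=f_{\min}/f_{\max}$.

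**Theorem 1** (Reznick, 1995, Theorem 3.12). *If $f$ is a positive definite form of degree $d$ and $D\ge\frac{nd(d-1)}{4\ln2\,\varepsilon(f)}-\frac{n+d}2$, then $fG^D\in\Sigma[X]$.*

Given $g=(g_1,\dots,g_m)$ in $\mathbb Z[X]$, put $g_0:=1$ and $S:=\{x\in\mathbb R^n:g_j(x)\ge0\text{ for all }j\}$. For $R=\mathbb Z$ or $\mathbb Q$, let $\mathcal Q_R(g)$ be the set of finite sums of terms $q^2g_j$ with $q\in R[X]$ and $0\le j\le m$.

**Theorem 2** (Jacobi, 2001; see also Powers, 2011). *Suppose that $N-G\in\mathcal Q_{\mathbb Q}(g)$ for some $N\in\mathbb N$. Then every $f\in\mathbb Q[X]$ which is positive on the (possibly empty) set $S$ lies in $\mathcal Q_{\mathbb Q}(g)$.*

Capacity always means logarithmic capacity. An interval of length $\ell$ has capacity $\ell/4$.

**Theorem 3** (Fekete, 1923). *If a compact set $J\subset\mathbb R$ has capacity less than 1, then some nonzero $P\in\mathbb Z[T]$ satisfies $|P|<1$ on $J$.*

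We also need a bound on coefficients.

**Lemma 4.** *If $\mathbf q$ is a vector of real forms of degree $k$ and $\mathbf q\cdot\mathbf q\le\lambda$ on $\mathbb S^{n-1}$, then $\|\mathbf q\|_1\le n^k\sqrt\lambda$.*

*Proof.* By Banach (1938), a real form and its symmetric multilinear form have the same norm on Euclidean space. Applied to $u\cdot\mathbf q$ for all unit vectors $u$, this gives $|\mathbf q_\alpha|\le\binom k\alpha\sqrt\lambda$. Now sum over $\alpha$. ∎

## 3. Integral SOS representations

In this section and the next one, $n\ge2$ and forms have positive degree. We start with two statements which adapt the routines `absorb` and `intsos` of Magron and Safey El Din (2021) to integer coefficients.

**Lemma 5.** *Let $Q\subset\mathbb N^n$ be the set of lattice points of a bounded convex set. Let $h$ be admissible with support in $Q+Q$, and let $\theta\ge\|h\|_1$ be an integer. Then $h+\theta\sum_{\alpha\in Q}X^{2\alpha}$ is a sum of squares of integer polynomials supported in $Q$.*

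*Proof.* Let $\gamma$ be in the support of $h$. If $\gamma\in(2\mathbb N)^n$, then $\gamma/2\in Q$ by convexity, and $(h_\gamma+|h_\gamma|)X^\gamma$ has the required form. Otherwise $h_\gamma$ is even, $\gamma=\alpha+\beta$ with $\alpha,\beta\in Q$, and
$$h_\gamma X^\gamma+\tfrac{|h_\gamma|}2(X^{2\alpha}+X^{2\beta})=\tfrac{|h_\gamma|}2\big(X^\alpha+\operatorname{sgn}(h_\gamma)X^\beta\big)^2.$$
In total, each $X^{2\alpha}$ is used at most $\|h\|_1$ times. ∎

**Proposition 6.** *Let $F$ be an admissible form of degree $2k$ with $F\le\lambda$ on $\mathbb S^{n-1}$. If $F-\mu G^k\in\Sigma[X]$ and $\mu\ge3n^{3k}\sqrt\lambda>0$, then $F\in\Sigma_{\mathbb Z}[X]$.*

*Proof.* Note that $\lambda\ge F(\mathbf e_1)\ge1$. Let $r\le n^k$ be the number of monomials of degree $k$, let $t:=\sum_{|\alpha|=k}X^{2\alpha}$, and let $\theta:=\lfloor\mu\rfloor$. Since $G^k-t\in\Sigma[X]$, we can write $F-\theta t=\mathbf q\cdot\mathbf q$ with a vector $\mathbf q$ of $r$ real forms.

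Round each coefficient of $\mathbf q$ to a nearest integer. This gives $\mathbf z$ with $\|\mathbf z-\mathbf q\|_1\le r^{3/2}/2$. The form $h:=F-\theta t-\mathbf z\cdot\mathbf z$ is admissible, and Lemma 4 yields
$$\|h\|_1\le n^k\sqrt\lambda\,r^{3/2}+r^3/4\le2n^{3k}\sqrt\lambda\le\theta.$$
By Lemma 5, $F=\mathbf z\cdot\mathbf z+(h+\theta t)\in\Sigma_{\mathbb Z}[X]$. ∎

Most coefficients of $G^E$ are large, so Proposition 6 will handle most terms of $FG^E$. It cannot handle those close to the pure powers $X_i^{2E}$, whose coefficient is 1 for every $E$. These terms require a local construction at $\mathbf e_i$.

### 3.1. Algorithm `rotate`

Let $Y=(Y_1,\dots,Y_{n-1})$. Given a real decomposition $F=\mathbf q\cdot\mathbf q$, we make the coefficients of $\mathbf q$ integral one at a time. Each change is a rotation depending on $Y$, so the identity $F=\mathbf q\cdot\mathbf q$ is never lost. A scalar relative of this idea is familiar for convergent arithmetic power series (Harbater, 1984): a real series is made integral by a multiplier with bounded coefficients.

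Below, $V_j\subset\mathbb R^{r+5}$ is the span of the first $\min(r,n^j)+5$ coordinate vectors.

> **Algorithm 1: `rotate`**
>
> **Input:** an admissible $F\in\mathbb Z[Y]$ with $a:=F(0)\ge1$, and $\mathbf q\in\mathbb R[Y]^r$ with $\mathbf q\cdot\mathbf q=F$.
>
> **Output:** the successive coefficients $\mathbf z_\beta$ of a series $\mathbf z\in\mathbb Z[[Y]]^{r+5}$.
>
> 1. Write $a-1=t_1^2+\dots+t_4^2$ with $t_i\in\mathbb Z$. Set $\mathbf z_0:=\mathbf t:=(1,0,t_1,\dots,t_4,0,\dots,0)$.
> 2. Pad $\mathbf q$ with five zeros. Apply a constant orthogonal matrix so that $\mathbf q_0=\mathbf t$ and $\mathbf q_\gamma\in V_{|\gamma|}$ for all $\gamma$.
> 3. For each $\beta\ne0$, in order of nondecreasing degree:
>    - (a) Define coordinates $3,\dots,r+5$ of $\mathbf z_\beta$ by rounding those of $\mathbf q_\beta$ to nearest integers.
>    - (b) Choose the first coordinate so that $\mathbf t\cdot\mathbf z_\beta=\mathbf t\cdot\mathbf q_\beta$.
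>    - (c) Choose as second coordinate an integer within distance 1 of that of $\mathbf q_\beta$, so that $|\mathbf z_\beta|^2\equiv F_{2\beta}\pmod2$.
>    - (d) Set $\boldsymbol\delta:=\mathbf z_\beta-\mathbf q_\beta$ and $A:=(\boldsymbol\delta\mathbf t^T-\mathbf t\boldsymbol\delta^T)/a$. Replace $\mathbf q$ by $\exp(Y^\beta A)\,\mathbf q$.

### 3.2. Correctness and size of the output

**Proposition 7.** *Algorithm `rotate` is well defined. Its output has integer coefficients and satisfies $\mathbf z\cdot\mathbf z=F$. For $\rho:=1/(2n^2)$ and the input vector $\mathbf q$, one has $\|\mathbf z\|_\rho\le3\|\mathbf q\|_\rho$.*

*Proof.* There are at most $n^j$ exponents of degree at most $j$. Hence the span of the $\mathbf q_\gamma$ with $|\gamma|\le j$ has dimension at most $\min(r,n^j)$. Since also $|\mathbf q_0|^2=a=|\mathbf t|^2$, Step 2 can be carried out by Gram–Schmidt.

We claim that the following hold when $\beta$ is reached:

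- $\mathbf q\cdot\mathbf q=F$;
- $\mathbf q_\gamma\in V_{|\gamma|}$ for all $\gamma$;
- for each earlier $\gamma$, the vector $\mathbf q_\gamma=\mathbf z_\gamma$ is integral and $|\mathbf z_\gamma|^2\equiv F_{2\gamma}\pmod2$.

They hold after Step 2. Assuming them, the coefficient of $Y^\beta$ in $\mathbf q\cdot\mathbf q=F$ gives
$$2\,\mathbf t\cdot\mathbf q_\beta=F_\beta-\sum_{\gamma+\gamma'=\beta,\ \gamma,\gamma'\ne0}\mathbf z_\gamma\cdot\mathbf z_{\gamma'}.$$
If $\beta=2\gamma$, the sum is congruent to $|\mathbf z_\gamma|^2\equiv F_\beta$ modulo 2. Otherwise both the sum and $F_\beta$ are even. Thus $\mathbf t\cdot\mathbf q_\beta\in\mathbb Z$. As $\mathbf t$ begins with $(1,0)$, Step (b) produces an integer, and Step (c) does not disturb it.

Put $j:=|\beta|$. We have $\boldsymbol\delta\in V_j$ and $\boldsymbol\delta\perp\mathbf t$, so $A\mathbf t=\boldsymbol\delta$. The matrix $A$ is skew-symmetric, so $\exp(Y^\beta A)$ preserves $\mathbf q\cdot\mathbf q$. The update turns $\mathbf q_\beta$ into $\mathbf z_\beta$. Its only other effect is to add vectors of $V_j$ to coefficients of degree greater than $j$. This proves the claim, and hence $\mathbf z\cdot\mathbf z=F$.

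By Cauchy–Schwarz, the first coordinate of $\boldsymbol\delta$ has absolute value at most $\sqrt{a-1}$. Since $n^j\ge2$,
$$|\boldsymbol\delta|^2\le(a-1)+1+\tfrac14(n^j+3)\le a\,n^{2j}.$$
Therefore $|A|=|\boldsymbol\delta|/\sqrt a\le n^j$, and the update multiplies $\|\mathbf q\|_\rho$ by at most $\exp(n^j\rho^j)$. The product of all these factors is at most $\exp\big(\sum_{j\ge1}n^{2j}\rho^j\big)=\exp(1)<3$. This bounds every finite partial sum of $\|\mathbf z\|_\rho$, as required. ∎

## 4. Integral Reznick's representations

We first convert any real decomposition with a margin into an integral one.

**Theorem 8.** *Let $F$ be an admissible form of degree $2k$ with $F\le\lambda$ on $\mathbb S^{n-1}$. Suppose that $F-\mu G^k\in\Sigma[X]$ with $\mu>0$, and let*
$$L:=\big\lceil6k\log_2n+2\log_2(\lambda/\mu)\big\rceil+6.$$
*Then $FG^E\in\Sigma_{\mathbb Z}[X]$ for all $E\ge384\,n^8L$.*

*Proof.* In this proof, $p\succeq p'$ means $p-p'\in\Sigma_{\mathbb Z}[X]$. Put $H:=n^{2k}\lambda$ and $y_i:=G-X_i^2$. Since $\lambda\ge\max(1,\mu)$, the choice of $L$ gives
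$$L\ge k,\qquad2^L\ge22H/\mu,\qquad2^L\ge36\,n^{6k}\lambda/\mu^2.\tag{1}$$

*Step 1: a certificate near $\mathbf e_i$.* Write $F=\mathbf q\cdot\mathbf q$ with real forms. By Lemma 4, $\|\mathbf q\|_1\le\sqrt H$ and $\|F\|_1\le H$. Set $X_i=1$ and call the remaining variables $Y$. The resulting polynomial $F_i$ is admissible, and $F_i(0)=F(\mathbf e_i)\ge1$.

Apply `rotate`, and let $\mathbf z'$ be the part of the output of degree less than $2L$. By Proposition 7, $\|\mathbf z'\|_1\le3\sqrt H\,(2n^2)^{2L}$. The polynomial $h:=F_i-\mathbf z'\cdot\mathbf z'$ is admissible, all its terms have degree in $[2L,4L]$, and
$$\|h\|_1\le C:=\lceil10H\rceil\,(16n^8)^L.$$
Apply Lemma 5 with $Q=\{\beta:L\le|\beta|\le2L\}$. It shows that $F_i+C\sum_{j=L}^{2L}y_i^j$ is a sum of squares of integer polynomials of degree at most $2L$. We homogenize to degree $4L$, multiply by $X_i^{2k}$, and use $G^k\succeq X_i^{2k}$. This gives
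$$X_i^{4L}F\succeq-C\,G^k\sum_{j=L}^{2L}y_i^jX_i^{4L-2j}.\tag{2}$$

*Step 2: the terms near a pure power.* Call an exponent $\alpha$ of degree $E$ *central* if $\alpha_i\le E-L$ for all $i$. Then
$$G^E=\sum_{i=1}^n\sum_{s<L}\binom Es y_i^sX_i^{2E-2s}+\sum_{\alpha\text{ central}}\binom E\alpha X^{2\alpha}.$$
Multiply (2) by $\binom Es y_i^sX_i^{2E-2s-4L}$ and sum over $s<L$. We obtain
$$F\sum_{s<L}\binom Es y_i^sX_i^{2E-2s}\succeq-G^k\sum_{l=L}^{3L-1}b_l\,y_i^lX_i^{2E-2l},$$
with integers $0\le b_l\le CL\binom E{l-L}$. For these $l$,
$$\binom E{l-L}\Big/\binom El\le(6L/E)^L\le(64n^8)^{-L}.$$
Together with (1), this gives
$$b_l\le11HL\,4^{-L}\binom El\le\frac\mu2\binom El.$$

Each monomial $X^{2\alpha}$ of $\binom El y_i^lX_i^{2E-2l}$ has coefficient $\binom E\alpha$, and $\alpha$ is central. Moreover $\alpha_i=E-l>E/2$, so $\alpha$ determines $i$ and $l$. Summing over $i$, we find integers $0\le b'_\alpha\le\frac\mu2\binom E\alpha$ such that
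$$FG^E\succeq\sum_{\alpha\text{ central}}X^{2\alpha}\Big(\binom E\alpha F-b'_\alpha G^k\Big).\tag{3}$$

*Step 3: the central terms.* Fix a central $\alpha$ and put $c:=\binom E\alpha$. Some subset of the entries of $\alpha$ has a sum $s\in[L,E-L]$. Indeed, either one entry is at least $L$, or some partial sum lies in $[L,2L)$. Hence $c\ge\binom Es\ge\binom EL\ge2^L$.

The admissible form $F':=cF-b'_\alpha G^k$ is at most $c\lambda$ on the sphere, and $F'-\frac{c\mu}2G^k\in\Sigma[X]$. By (1), $c\mu/2\ge3n^{3k}\sqrt{c\lambda}$. Proposition 6 gives $F'\in\Sigma_{\mathbb Z}[X]$, and (3) finishes the proof. ∎

**Theorem 9.** *Let $f\in\mathbb Z[X]$ be a positive definite form of degree $d$. Then $fG^D\in\Sigma_{\mathbb Z}[X]$ for some $D$ if and only if $f$ is a square modulo 2.*

*In that case, let $D_0\in\mathbb N$ be such that $(f-\frac12f_{\min}G^{d/2})\,G^{D_0}\in\Sigma[X]$. One can take*
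$$D=\mathcal O\Big(n^8\big((d+D_0)\log n+\log(1/\varepsilon(f))\big)\Big).$$
*In particular, one can take $D=\mathcal O(n^9d^2\log n/\varepsilon(f))$. The implied constants are absolute.*

*Proof.* Modulo 2, $G$ is the square of $X_1+\dots+X_n$. If $fG^D$ is a square in the factorial ring $\mathbb F_2[X]$, then so is $f$.

Conversely, apply Theorem 8 to $F=fG^{D_0}$, with $\mu=f_{\min}/2$ and $\lambda=f_{\max}$. Since $\varepsilon(f-\frac12f_{\min}G^{d/2})\ge\varepsilon(f)/2$, Theorem 1 shows that $D_0=\lceil nd^2/\varepsilon(f)\rceil$ is a valid choice. ∎

For fixed $n$ and $d$, the bound reads $\mathcal O(D_0+\log(2/\varepsilon(f)))$. Real bounds of the form $\varepsilon(f)^{-c}$ therefore pass to the integers with the same exponent. This applies to the exponent $1/2$ of Fang and Fawzi (2021), and to the exponent $1/4$ announced by Blomenhofer et al. (2026) for perturbations of a fixed nonnegative form.

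If the coefficients of $f$ have bit size at most $\tau$, Lemma 4 bounds the bit size of the coefficients in the representation by $\mathcal O(\tau+(d+D)\log n)$.

**Example 10.** The Gram matrices of $f=X_1^4+6X_1^3X_2+11X_1^2X_2^2+4X_1X_2^3+X_2^4$ are
$$\begin{pmatrix}1&3&s\\3&11-2s&2\\s&2&1\end{pmatrix},\qquad\text{with determinant }2s^3-11s^2+10s-2.$$
The choice $s=1/2$ gives a positive definite matrix. An integral decomposition would need $s\in\{-1,0,1\}$, where the determinant is negative. So $f\notin\Sigma_{\mathbb Z}[X]$. One multiplication by $G$ suffices:
$$fG=(X_1^3+3X_1^2X_2+X_1X_2^2)^2+(X_1^2X_2+2X_1X_2^2+X_2^3)^2+5(X_1X_2^2)^2.$$

## 5. Integral Putinar's representations

We now allow $n\ge1$. We fix $g=(g_1,\dots,g_m)$ and write $M:=\mathcal Q_{\mathbb Z}(g)$. From here on, $p\succeq p'$ means $p-p'\in M$. Such inequalities can be added, and multiplied by squares.

Let $\Lambda:=M-M$. Since $2h=(h+1)^2-h^2-1$, a polynomial lies in $\Lambda$ exactly when it is congruent modulo 2 to some $\sum_jq_j^2g_j$. This is the parity condition in the constrained case.

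**Assumption 11.** *There is $N\in\mathbb N$ with $N-G\in\mathcal Q_{\mathbb Q}(g)$.*

We keep this assumption throughout the section. It holds, for instance, when one of the constraints is $N-G$.

### 5.1. Preliminary results

**Lemma 12.** *(i) If $f\in\mathbb Z[X]$ is positive on $S$, then $\kappa f\succeq1$ for some integer $\kappa\ge1$.*

*(ii) For each $h\in\Lambda$, there is $C\in\mathbb N$ with $-C\preceq h\preceq C$.*

*Proof.* (i) Choose an integer $a\ge1$ with $af-1>0$ on $S$. By Theorem 2, after clearing denominators, $b(af-1)\in M$ for some integer $b\ge1$. Take $\kappa=ab$.

(ii) It suffices to bound each $h\in M$ from above. By (i), $\kappa(a-h)\in M$ for some integers $a,\kappa\ge1$. Adding $(\kappa-1)h$ gives $\kappa a-h\in M$. ∎

The next result removes a perturbation by a small square. Its last step follows the descent used to prove the Kadison–Dubois theorem (Becker and Schwartz, 1983), with a power of $w^2$ in place of a small rational number.

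**Proposition 13.** *Let $f,w\in\mathbb Z[X]$ satisfy $f>0$ and $|w|<1$ on $S$. If $f+Cw^2\in M$ for some $C\in\mathbb N$, then $f\in M$.*

*Proof.* Put $u:=w^2$. We have $f\in\Lambda$, so Lemma 12 gives integers $\kappa,K\ge1$ with $\kappa f\succeq1$ and $f\preceq K$.

*Step 1: raising the power of $u$.* Suppose that $f+Cs\in M$, where $s$ is a square. With $b:=\kappa C$, we have
$$(1-bs)^2(f+Cs)+Cs(2\kappa f-1)=f+s^2\,(b^2f-2bC+b^2Cs).$$
The left side lies in $M$, and the last bracket lies in $\Lambda$. By Lemma 12(ii), $f+C's^2\in M$ for some $C'\in\mathbb N$. By induction, for each power of two $\nu$ there is $C_\nu\in\mathbb N$ with $f+C_\nu u^\nu\in M$.

*Step 2: high powers of $u$ are small.* Lemma 12 gives integers $\kappa',K'\ge1$ with $\kappa'(1-u)\succeq1$ and $1-u\succeq-K'$. Hence $\nu(1-u)\succeq\lfloor\nu/\kappa'\rfloor-\kappa'K'$, which tends to infinity with $\nu$. The identity
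$$1=(1-u)^2\sum_{j=0}^{\nu-1}(j+1)u^j+u^\nu\big(1+\nu(1-u)\big)$$
then shows that $\kappa^2Ku^\nu\preceq1$ for all large $\nu$. Fix such a power of two $\nu$, and put $s:=u^\nu$.

*Step 3: descent.* Suppose that $F:=f+Cs\in M$ with $C\ge1$. We have $\kappa s\preceq1$ and $\kappa^2sf\preceq\kappa^2Ks\preceq1$. Therefore
$$\kappa(2-\kappa s)F=2\kappa f-\kappa^2sf+\kappa Cs(2-\kappa s)\succeq1.$$
It follows that
$$F-s=(1-\kappa s)^2F+s\big(\kappa(2-\kappa s)F-1\big)\in M.$$
So $C$ can be replaced by $C-1$. Starting from $C_\nu$, we reach $f\in M$. ∎

### 5.2. A local-global principle

We call $S$ *small* if each of its $n$ coordinate projections has capacity less than 1. This holds when $S$ lies in a box whose sides are shorter than 4.

The *kernel* $Z$ of $S$ is the set of points with algebraic integer coordinates whose Galois conjugates in $\mathbb C^n$ all lie in $S$. For $n=1$, this is the set which governs approximation by integer polynomials (Hewitt and Zuckerman, 1959).

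An integer polynomial $w$ with $|w|<1$ on $S$ vanishes on $Z$, because its values there are algebraic integers whose norm has absolute value less than 1. Taking $w=X_i^3-X_i$, we see that $Z=S\cap\{-1,0,1\}^n$ when $S\subset[-1,1]^n$.

Let $w_1,\dots,w_l$ generate the ideal $I\subset\mathbb Z[X]$ of polynomials vanishing on $Z$, and put
$$\Lambda_I:=w_1^2\Lambda+\dots+w_l^2\Lambda.$$
The following statement resembles the local-global principle of Scheiderer (2003). The kernel plays the role which the zeros of $f$ play there.

**Theorem 14.** *Suppose that $S$ is small. Then $Z$ is finite, and for every $f\in\mathbb Z[X]$ positive on $S$,*
$$f\in M\iff f\in M+\Lambda_I.$$

*Proof.* By Theorem 3, there are nonzero $P_i\in\mathbb Z[T]$ with $|P_i(X_i)|<1$ on $S$. The common zeros of the $P_i(X_i)$ in $S$ form a finite set $Z'\supset Z$ of algebraic points.

For each $z\in Z'\setminus Z$, we construct $w_z\in\mathbb Z[X]$ with $w_z(z)\ne0$ and $|w_z|<1$ on $Z'$. Let $O$ be the Galois orbit of $z$. Choose $h\in\mathbb Z[X]$ vanishing on $Z'\setminus O$ but not at $z$. Consider the subgroup $\mathfrak b:=h(z)\mathbb Z[z]$ of $\mathbb Q(z)\otimes\mathbb R$.

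- If some coordinate of $z$ is not integral, then $\mathfrak b$ is not finitely generated, hence not discrete. It thus contains a nonzero element whose conjugates all have modulus less than 1.
- Otherwise $\mathfrak b$ is a full lattice and $O\not\subset S$. Some archimedean place of $\mathbb Q(z)$ then comes from no point of $O\cap S$. Minkowski's theorem gives a nonzero element of $\mathfrak b$ of modulus less than 1 at all the other places.

In both cases, this element is $w_z(z)$ for some $w_z\in h\,\mathbb Z[X]$, and $w_z$ has the required properties.

Now list the $P_i(X_i)$, then the $w_z$, then $w_1,\dots,w_l$, as $v_1,\dots,v_p$. Put
$$M_j:=\mathcal Q_{\mathbb Z}(g,-v_1^2,\dots,-v_j^2).$$
These constraints satisfy Assumption 11 and define $S_j:=S\cap\{v_1=\dots=v_j=0\}$. By construction, $|v_j|<1$ on $S_{j-1}$ for every $j$.

Suppose that $f\in M+\Lambda_I$. By Lemma 12(ii), $f+C\sum_iw_i^2\in M$ for some $C$, so $f\in M_p$. If $f\in M_j$ with $j\ge1$, then $f+\sigma v_j^2\in M_{j-1}$ for some $\sigma\in\Sigma_{\mathbb Z}[X]$. Lemma 12(ii) lets us replace $\sigma$ by a constant. Proposition 13, applied to $M_{j-1}$, then gives $f\in M_{j-1}$. Hence $f\in M_0=M$. The converse is trivial. ∎

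We now derive a sufficient condition which is easier to check.

**Lemma 15.** *Suppose that $S$ is small and $f\in\mathbb Z[X]$ is positive on $S$. If $f\in q^2+M+2I+\Lambda_I$ for some $q\in\mathbb Z[X]$ which is invertible modulo $I$, then $f\in M$.*

*Proof.* Any $y\in I$ is a sum $y_1+\dots+y_l$ with $y_i\in w_i\mathbb Z[X]$. Hence
$$-y^2=\sum_{i<j}(y_i-y_j)^2-l\sum_iy_i^2\in M+\Lambda_I.$$
Write $q\bar q=1+h'$ with $h'\in I$. For every $h\in I$,
$$q^2+2h=(q+\bar qh)^2+(h-h')^2-h^2-h'^2-(\bar qh)^2\in M+\Lambda_I.$$
Thus $f\in M+\Lambda_I$, and Theorem 14 applies. ∎

**Corollary 16.** *Let $f\in\mathbb Z[X]$ be positive on $S$.*

*(i) If $S$ is small and $Z$ is empty, then $f\in M$ if and only if $f\in\Lambda$.*

*(ii) If $g=(1-G)$, so that $S$ is the unit ball, then $f=\sigma_0+\sigma_1(1-G)$ with $\sigma_0,\sigma_1\in\Sigma_{\mathbb Z}[X]$ if and only if $f$ is a square modulo 2.*

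*Proof.* (i) Take $w_1=1$ in Theorem 14.

(ii) The condition is necessary because $1-G$ is admissible. Conversely, let $f$ be admissible. Here $Z=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$, and we include the products $X_iX_j$, $i<j$, among the generators of $I$.

The values of $f$ on $Z$ are positive integers, and $f(\mathbf e_i)\equiv f(-\mathbf e_i)\pmod4$. So there are $a_i,b_i\in\mathbb N$ and signs such that
$$h:=f-1-(f(0)-1)(1-G)-\sum_i\big(a_iX_i^2+b_i(X_i^2\pm X_i)^2\big)$$
lies in $I$. This polynomial is admissible. By Lemma 15 with $q=1$, it suffices to show that $h\in M+2I+\Lambda_I$.

A term of $h$ involving at least two variables has an even coefficient or a square monomial, so it lies in $2I+\Lambda_I$. The other terms add up to $\sum_ih_i(X_i)$, where each $h_i$ vanishes at $0$ and $\pm1$. The odd part of $h_i$ lies in $2I$. Modulo $2I$, its even part is $\sigma X_i^2(1-X_i^2)$, where $\sigma$ is a sum of even powers of $X_i$. Finally,
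$$\sigma X_i^2(1-X_i^2)=\sigma X_i^2(1-G)+\sigma\sum_{j\ne i}X_i^2X_j^2\in M.\qquad∎$$

**Example 17.** Parity is not always the only obstruction. Take $n=1$ and $g=(1-X^2,\,2+X)$, so that $\Lambda=\mathbb Z[X]$. Suppose that $1+X+X^2=\sigma_0+\sigma_1g_1+\sigma_2g_2$ with $\sigma_j\in\Sigma_{\mathbb Z}[X]$. Evaluation at the kernel point $0$ forces $\sigma_2(0)=0$. The coefficient of $X$ on the right side is then even, a contradiction.

### 5.3. Universal denominators

We call an integer $\kappa\ge1$ a *universal denominator* for $g$ if $\kappa f\in M$ for every $f\in\mathbb Z[X]$ which is positive on $S$. No restriction is placed on the degree, the bit size or the minimum of $f$.

**Theorem 18.** *If $S$ is small, then $g$ has a universal denominator.*

*Proof.* If $Z$ is empty, then $\kappa=2$ works by Corollary 16(i). Otherwise $B:=\mathbb Z[X]/I$ is a subring of finite index in a product $\prod_t\mathcal O_t$. Here $\mathcal O_t$ is the ring of integers of a totally real field, with one factor for each Galois orbit in $Z$. We use two facts about totally positive elements $\beta\in B$.

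*(a) There is an integer $\kappa_1\ge1$ such that every $\kappa_1\beta$ is a sum of squares in $B$.*

This follows from a classical argument (compare Siegel, 1945). Consider first one ring $\mathcal O_t$. If the norm of a totally positive $\beta\in\mathcal O_t$ exceeds the discriminant, Minkowski's theorem gives a nonzero $\gamma\in\mathcal O_t$ with $\beta-\gamma^2$ totally positive. By induction on the trace, $\beta$ is a sum of squares plus a totally positive element of bounded norm.

Such elements form finitely many classes modulo squares of units. Each of them is a sum of squares in the field, by Artin's theorem. So one integer clears all the denominators. To pass from $\prod_t\mathcal O_t$ to $B$, multiply by the square of the index.

*(b) There is an integer $\kappa_2\ge1$ such that, for every $\beta$, some $\eta\in B^\times$ makes $\kappa_2\beta-\eta^2$ totally positive.*

The group $B^\times$ has finite index in $\prod_t\mathcal O_t^\times$. By Dirichlet's unit theorem, we can choose $\eta$ so that, in each factor, the ratios between the conjugates of $\eta^{-2}\beta$ are bounded independently of $\beta$. The product of these conjugates is a positive integer. Hence they are bounded below by a positive constant, which proves (b).

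Now let $f$ be positive on $S$. Its image in $B$ is totally positive. By (b) and (a),
$$\kappa_1(\kappa_2f-q^2)=\sigma+h,$$
with $q$ invertible modulo $I$, $\sigma\in\Sigma_{\mathbb Z}[X]$ and $h\in I$. Therefore
$$2\kappa_1\kappa_2f=q^2+\big((2\kappa_1-1)q^2+2\sigma\big)+2h.$$
By Lemma 15, $2\kappa_1\kappa_2f\in M$. ∎

### 5.4. Sharpness of the threshold

**Theorem 19.** *Suppose that $S$ contains a segment $p+Jv$, where $p,v\in\mathbb Z^n$, the vector $v$ is primitive, and $J$ is either $[-2,2]$ or a compact interval of length greater than 4. Then $g$ has no universal denominator.*

We use a construction of Robinson (1962), whose proof is recalled in the Appendix.

**Lemma 20.** *For $J$ as above, there is a monic $P\in\mathbb Z[T]$ of some degree $k\ge1$ such that $P-y$ has $k$ distinct roots in $J$ for every $y\in[-2,2]$.*

*Proof of Theorem 19.* The substitution $X\mapsto p+Tv$ maps $\mathbb Z[X]$ onto $\mathbb Z[T]$. We use it to regard the $g_j$ as elements of $\mathbb Z[T]$ which are nonnegative on $J$.

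Let $N=2\nu+1$ be large, and let $\zeta$ range over the $N$-th roots of unity. Let $W\subset J$ be the set of solutions of all the equations $P(x)=\zeta+\zeta^{-1}$. It is finite and Galois-stable. For $\psi\in\mathbb Z[T]$, put
$$\operatorname{tr}\psi\,(\zeta):=\sum_{P(x)=\zeta+\zeta^{-1}}\psi(x).$$
Since $P$ is monic, this is an integer polynomial in $\zeta+\zeta^{-1}$. Its $N$ discrete Fourier coefficients are therefore integers. We call its mean $\omega(\psi)\in\mathbb Z$ the *weight* of $\psi$.

*There are few certificates of small weight.* Consider a term $\psi=q^2g_j$. Its weight is nonnegative, and is zero only if $\psi$ vanishes on $W$. By Cauchy–Schwarz,
$$\sum_{i<k}\big(\operatorname{tr}(T^iqg_j)\big)^2\le\operatorname{tr}\psi\cdot\sum_{i<k}\operatorname{tr}(T^{2i}g_j)\le A\operatorname{tr}\psi,$$
where the integer $A$ depends only on $P$ and the $g_j$.

By Parseval's identity, the Fourier coefficients of the $k$ functions $\operatorname{tr}(T^iqg_j)$ form a vector of $\mathbb Z^{kN}$ of squared length at most $A\,\omega(\psi)$. There are at most $(2kN+1)^{A\omega(\psi)}$ such vectors. By Vandermonde's determinant, this vector determines $qg_j$ on $W$. Together with $j$, it determines $\psi$ on $W$.

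So terms of weight $\omega\ge1$ induce at most $R^\omega$ functions on $W$, where $R:=(m+1)(2kN+1)^A$. For $\Omega\in\mathbb N$, there are $2^\Omega$ sequences of positive integers with sum at most $\Omega$. Hence
$$\#\{\psi|_W:\psi\in M,\ \omega(\psi)\le\Omega\}\le(2R)^\Omega=N^{\mathcal O(\Omega)}.\tag{4}$$

*There are many positive polynomials of small weight.* Let $U_j\in\mathbb Z[T]$ satisfy $U_j(z+z^{-1})=z^j+z^{-j}$. Put $b:=\lceil\sqrt{8\nu\ln(2N)}\rceil$ and, for $s\in\{\pm1\}^\nu$,
$$\phi_s:=b+\sum_{j=1}^\nu s_j\,U_j(P).$$
These polynomials have weight $kb$ and are pairwise distinct on $W$. For a fixed $\zeta$ and random $s$, Hoeffding's inequality gives
$$\Pr\Big[b+\sum_js_j(\zeta^j+\zeta^{-j})\le0\Big]\le\exp\Big(-\frac{b^2}{8\nu}\Big)\le\frac1{2N}.$$
So at least $2^{\nu-1}$ of the $\phi_s$ are positive on $W$.

Lift each of them to $\mathbb Z[X]$, and add a large multiple of the sum of the squares of generators of the ideal of $p+Wv$. By compactness, this gives $f_s\in\mathbb Z[X]$ which is positive on $S$ and induces $\phi_s$ on $W$.

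If $\kappa$ were a universal denominator, then (4), applied to the $\kappa f_s$, would give $2^{\nu-1}\le N^{\mathcal O(\kappa\sqrt{N\log N})}$. This fails for large $N$. ∎

**Corollary 21.** *Let $g$ satisfy Assumption 11.*

*(i) If $S$ is the ball of radius $r$ centered at the origin, or the cube $[-r,r]^n$, then $g$ has a universal denominator if and only if $r<2$.*

*(ii) If $S=[a,b]^n$, then $g$ has one when $b-a<4$, and has none when $b-a>4$.*

*Proof.* Combine Theorems 18 and 19, with $p=0$. Take $v=\mathbf e_1$ for (i) and $v=(1,\dots,1)$ for (ii). ∎

In particular, for a positive integer $N$, the constraint $N-G\ge0$ has a universal denominator exactly when $N\le3$.

**Remark 22.** The same count shows that the exponent $D$ in Theorem 9 is unbounded for binary forms, although these need no multiplier over $\mathbb Q$. Take $P=T$ and $m=0$ in the derivation of (4). Let $\Phi\in\mathbb Z[T]$ be the monic polynomial of degree $\nu+1$ whose roots form $W$.

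If $\phi_s>0$ on $W$ and $C$ is a large integer, then $2\phi_s+C\Phi^2$ homogenizes to an admissible positive definite form of degree $d=N+1$. Its product with $(1+T^2)^D$ has weight at most $2\cdot5^Db$. By (4), one of these forms needs $D\ge c\log d$, for an absolute constant $c>0$ and all large $N$.

## 6. Conclusion and perspectives

Reznick's theorem holds over the integers for every positive definite form which passes the parity test. Putinar's theorem holds up to a fixed denominator on small sets, and no such statement survives on $[-2,2]^n$.

Several questions remain open. We gave no degree bound for integral Putinar's representations, and we did not analyze a finite-precision version of `rotate`. The factor $n^8$ in Theorem 8 was not optimized. Corollary 21 does not cover intervals of length exactly 4 with non-integer endpoints. More generally, we do not know whether a universal denominator exists exactly when the kernel of $S$ is finite.

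## Appendix. Proof of Lemma 20

For $J=[-2,2]$, take $P=T$. Otherwise choose rationals $c$ and $\ell>1$ with $J':=[c-2\ell,c+2\ell]\subset J$. Let $C_i\in\mathbb Q[T]$ be the monic Chebyshev polynomial of degree $i$ for $J'$. One has $|C_i|\le2\ell^i$ on $J'$. For $k\ge1$, the polynomial $C_k$ takes the values $\pm2\ell^k$ alternately at $k+1$ points of $J'$.

For $k\ge1$ we also have $C_k=\varphi^k+(\ell^2/\varphi)^k$, where $\varphi\in T+\mathbb Q[[T^{-1}]]$ solves $\varphi+\ell^2/\varphi=T-c$. By the binomial theorem, for fixed $i\ge1$ and all $k\ge i$, the coefficient of $T^{k-i}$ in $C_k$ is a rational polynomial in $k$ without constant term.

Fix $b\in\mathbb N$ with $2\ell^{-b}\le\ell-1$. Take $k>b$ large and sufficiently divisible. Then $\ell^k>2$, and the coefficients of $T^{k-1},\dots,T^{k-b}$ in $C_k$ are integers. Working downwards from degree $k-b-1$, choose $\theta_i\in[0,1)$ so that
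$$P:=C_k+\sum_{i<k-b}\theta_iC_i\in\mathbb Z[T].$$
On $J'$ we have $|P-C_k|\le2\ell^{k-b}/(\ell-1)\le\ell^k$. Hence $P$ is alternately greater than $2$ and less than $-2$ at $k+1$ points of $J'$. The intermediate value theorem gives the $k$ roots of $P-y$. ∎
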